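# A Depth Separation for the Implicit Bias of Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit bias of training can be changed through the optimizer or through the architecture. We ask how deep and how large a linear network must be for plain gradient flow to reach the margin that steepest descent reaches in a given norm. For two layers, with arbitrary weight sharing and initialization, a constant fraction of the maximum $\ell_p$-normalized margin in dimension $d$ requires $2^{\Omega(d)}$ parameters for every $p\notin\{1,2\}$. We also determine, up to logarithmic factors, the best fraction attainable at polynomial size. With three layers, polynomial size suffices to come within any fixed factor $1+\epsilon$ of the maximum margin, for every symmetric norm and for the spectral norm. For $\ell_\infty$, $O(d)$ parameters give the maximum margin exactly.

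## 1 Introduction

When many classifiers fit the training data, the training procedure decides which one is returned. On separable data, gradient descent on a linear model maximizes the margin normalized by the $\ell_2$ norm of the weights (Soudry et al., 2018). Steepest descent in another norm maximizes the margin normalized by that norm (Gunasekar et al., 2018a). Under suitable conditions, Adam does so for $\ell_\infty$ (Zhang et al., 2024) and Muon for the spectral norm (Fan et al., 2025). The choice matters for robustness, because this margin is the size of the smallest dual-norm perturbation that causes a training error.

The architecture offers a second way to choose the norm. For instance, gradient descent on a diagonal network favors small $\ell_1$ norm (Gunasekar et al., 2018b; Moroshko et al., 2020). Dai et al. (2021) posed the corresponding design problem: given a regularizer, find a network that induces it. Such a network is a substitute for an optimizer only if it is small and gradient flow finds the intended solution. Which norms admit one, and at what depth?

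**Our contributions.** Section 3 shows that two layers are not enough. Apart from the familiar cases $p=1,2$, every $\ell_p$ norm requires exponential size, even approximately. The proof extracts a matrix representation of the dual norm from the training dynamics. It then bounds the size of that representation by a moment inequality for sparse random matrix sums.

Section 4 shows that three layers are enough for all symmetric norms and for the spectral norm. The networks and their initializations do not depend on the data, and we make no convergence assumptions. The table gives the number of parameters needed to come within a fixed factor $1+\epsilon$ of the maximum margin.

| Norm of the weights | Two layers | Three layers |
|---|---|---|
| $\ell_\infty$ | $2^{\Theta(d)}$ | $O(d)$, even for $\epsilon=0$ |
| $\ell_p$, $p\notin\{1,2\}$ | $2^{\Theta(d)}$ | $\mathrm{poly}(d)$ |
| $k$-support, $k=o(d)$ | $2^{\Omega(k)}$ | $\mathrm{poly}(d)$ |
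| spectral, on $r\times r$ matrices | $2^{\Omega(r)}$ | $O(r^3)$ |

**Notation.** We write $\|\cdot\|$ for the target norm on $\mathbb R^d$, $d\ge2$, and $\|\cdot\|_\star$ for its dual. Euclidean norms are $|\cdot|$, and the spectral norm is $\|\cdot\|_{\rm op}$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. The vector $\mathbf 1_k$ has $k$ ones followed by zeros, and $|x|_0$ counts the nonzero entries of $x$.

## 2 Related work

Dai et al. (2021) is the closest work. They study the representation cost $\min\{|\theta|^2:P(\theta)=w\}$ of a parameterization $P$. They induce the $k$-support norm with one hidden unit per $k$-subset, and show that without weight sharing $\ell_p$ arises only when $2/p$ is an integer. Yun et al. (2021) introduced linear tensor networks, which allow arbitrary weight sharing, and analyzed the orthogonally decomposable ones. Kolb et al. (2023) collect parameterizations for sparse penalties. Mirror flows can be written as reparameterized gradient flows (Amid and Warmuth, 2020; Li et al., 2022; see also Chou et al., 2023), but those reparameterizations need not be networks of bounded depth.

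Several of our tools have precedents. The first bound in Theorem 3.3 is a version of the type 2 obstruction for Schatten classes (Tomczak-Jaegermann, 1974). Lemma 3.6 is related to noncommutative Rosenthal inequalities (Junge and Xu, 2003; Naor and Schechtman, 2016), whose constants grow with the order of the moment. Its proof uses the quantum decomposition of a random variable (Hora and Obata, 2007). Our networks contain a Newton–Schulz step, which Xiao and Liu (2021) used to remove orthogonality constraints, and they run the matrix flows of Oja (1982) and Brockett (1991). Lemma C.1 is a variant of a theorem of Andoni et al. (2017).

## 3 Implicit Bias with Two Layers

### 3.1 Setting

**Definition 3.1.** A *linear network* of depth $L$ and size $n$ is a map $P:\mathbb R^n\to\mathbb R^d$ whose coordinates are homogeneous polynomials of degree $L$, together with an initialization $\theta_0$.

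This includes fully connected, diagonal and convolutional linear networks, and all linear tensor networks $T(\theta_1,\dots,\theta_L)$ with $T$ multilinear. Conversely, $P(\theta)=T(\theta,\dots,\theta)$ for a symmetric $T$. If the layers of $T$ start equal, they stay equal and follow the gradient flow of $P$, slowed by a factor $L$. Our constructions are therefore also linear tensor networks with $Ln$ parameters.

We absorb the labels into the inputs. A dataset is a finite list $x_1,\dots,x_m\in\mathbb R^d$, with repetitions allowed. It is separable if
$$\gamma=\max_{\|w\|\le1}\min_i\langle w,x_i\rangle>0 .$$
We train by gradient flow, $\dot\theta=-\nabla\mathcal L(\theta)$, on $\mathcal L(\theta)=\sum_i e^{-\langle P(\theta),x_i\rangle}$, and write $w_t=P(\theta_t)$.

**Definition 3.2.** A network has *ratio* $D\ge1$ for $\|\cdot\|$ if, on every separable dataset,
$$\liminf_{t\to\infty}\ \min_i\frac{\langle w_t,x_i\rangle}{\|w_t\|}\ \ge\ \frac{\gamma}{D}.$$

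Steepest descent on the plain linear model achieves this with $D=1$.

### 3.2 Two Layers Require Exponential Size

For a symmetric norm, let $\phi(k)=\|\mathbf 1_k\|_\star$.

**Theorem 3.3.** *Suppose a network of depth two and size $n$ has ratio $D$ for a symmetric norm, and $s=\lceil\log 2n\rceil\le d$. Then, for a universal constant $c>0$,*
$$D\ge c\,\frac{\phi(d)}{\sqrt{d/s}\;\phi(s)}\qquad\text{and}\qquad D\ge c\,\max_{k\le d}\frac{\phi(k)}{\phi(s)+\sqrt{k/d}\;\phi(d)}.$$

Define $\beta(p)=(1-\frac1p)(\frac2p-1)$ for $1\le p\le2$, and $\beta(p)=\frac12-\frac1p$ for $2\le p\le\infty$. This exponent vanishes only at $p=1,2$.

**Corollary 3.4.** *Up to a universal constant factor, the ratio of a network of depth two and size $n$ is at least*

1. *$(d/s)^{\beta(p)}$ for $\ell_p$;*
2. *$\min\{\sqrt{k/s},\sqrt{d/k}\}$ for the $k$-support norm;*
3. *$\sqrt{r/s}$ for the spectral norm on $r\times r$ matrices.*

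The proofs are in Appendix A and have two steps. The first turns a guarantee about training into a geometric statement, valid for any norm.

**Proposition 3.5.** *If a network of depth two and size $n$ has ratio $D$, there is a linear map $A$ from $\mathbb R^d$ to symmetric matrices of order at most $n$ such that*
$$\frac{\|g\|_\star}{12D}\le\|A(g)\|_{\rm op}\le\|g\|_\star\quad\text{for all }g.\tag{1}$$

The difficulty is that a special initialization can hide the leading eigenvectors of $A$ from the flow. We construct datasets that expose them. The second step tests (1) on sparse random vectors.

**Lemma 3.6.** *Let $A$ be a linear map from $\mathbb R^d$ to symmetric $n\times n$ matrices, and let*
$$\psi(k)=\max\{\|A(g)\|_{\rm op}:g\in\{0,\pm1\}^d,\ |g|_0\le k\}.$$
*Let $\xi$ have independent entries, equal to $1$ and $-1$ with probability $\delta/2$ each and to $0$ otherwise. For every integer $s\ge1$,*
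$$\mathbb E\operatorname{tr}A(\xi)^{2s}\le n\big(\psi(s)+\sqrt\delta\,\psi(d)\big)^{2s}.$$

The bound for $\ell_p$ is tight at both polynomial and exponential size.

**Proposition 3.7.** *For every $p$, some network of depth two and size $2d(d+1)$ has ratio $2d^{\beta(p)}$ for $\ell_p$. For every norm and $\epsilon\in(0,1]$, some network of depth two and size $O(1/\epsilon)^d$ has ratio $1+\epsilon$.*

The proof is in Appendix B.

*Remark 3.8.* If the representation cost of a two-layer network lies between $\|w\|$ and $D\|w\|$, then (1) follows directly by maximizing $\langle g,P(\theta)\rangle$ over $|\theta|\le1$. The lower bounds therefore also hold for the formulation of Dai et al. (2021). In particular, for $k=o(d)$, the exponential dependence on $k$ in their two-layer $k$-support network cannot be removed by weight sharing.

## 4 Implicit Bias with Three Layers

### 4.1 Polynomial Size Suffices

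**Theorem 4.1.** *Let $\epsilon\in(0,1]$. There are networks of depth three with*

1. *ratio $1$ for $\ell_\infty$ and size $6d$;*
2. *ratio $1+\epsilon$ for any given symmetric norm and size $(d/\epsilon)^{O(1/\epsilon)}$;*
3. *ratio $1+\epsilon$ for the spectral norm on $r\times r$ matrices and size at most $6r^3$.*

After redundant coordinates are removed, the first network is
$$w_k=\tfrac12\,a_k\big(3R^2-a_k^2-b_k^2\big),\qquad R^2=\tfrac1d\sum_l(a_l^2+b_l^2).$$
If the pairs $(a_k,b_k)$ start with equal lengths, gradient flow keeps the lengths equal. Each pair then rotates on a circle, and $w/R^3$ ranges over the cube. The third layer thus confines the flow to a curved set. The general construction replaces the circles by sets of projection matrices.

### 4.2 The Architecture

The network is specified by positive weights $\alpha_{jk}$ for $j\le J$ and $k\le K$, ranks $r_k$, and linear maps $G_k$ from $\mathbb R^d$ to traceless symmetric $m_k\times m_k$ matrices. We use two Euclidean spaces of block-diagonal symmetric matrices.

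- $E_1$ consists of $u=(u_0,S)$, with blocks of orders $1$ and $J$. Its inner product is $\operatorname{tr}(u\tilde u)/(J+1)$.
- $E_2$ consists of $v=(X_1,\dots,X_K)$, with blocks of orders $m_k$. Its inner product is $\sum_k\nu_k\operatorname{tr}(X_k\tilde X_k)$, where $\nu_k$ is proportional to $\alpha_{1k}$ and $\sum_k\nu_km_k=1$.

A *reflection* is an element $X$ with $X^2=I$. Reflections have norm one in both spaces. We write $u\otimes v$ for the operator $z\mapsto\langle v,z\rangle u$, and $X\circ W=(XW+WX)/2$.

Let $\Gamma_i$ be the linear map from self-adjoint operators on $E_i$ to operators on $E_i$ determined by
$$\Gamma_i(X\otimes X)\,W=\tfrac12\big(|X|^2I-X^2\big)\circ W .$$
It exists because the right side is quadratic in $X$. The parameter of the network is an operator $\theta:E_2\to E_1$, written in orthonormal coordinates. Define the cubic map
$$\Phi(\theta)=\theta\theta^*\theta+\Gamma_1(\theta\theta^*)\,\theta+\theta\,\Gamma_2(\theta^*\theta)^* .$$
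The network is given by $\langle x,P(\theta)\rangle=\langle H(x),\Phi(\theta)\rangle$, where
$$\langle u,H(x)v\rangle=\tfrac14\sum_{j,k}\alpha_{jk}\,(u_0+S_{jj})\operatorname{tr}\big(G_k(x)X_k\big).$$
We initialize at a point of the form
$$\theta=\rho\,u\otimes v,\qquad u=(1,\,2\Lambda-I),\qquad X_k=2\Pi_k-I,\tag{2}$$
where $\rho>0$ and $\Lambda,\Pi_k$ are orthogonal projections of ranks $1$ and $r_k$.

Appendix C shows that gradient flow preserves (2). When the $G_k$ are diagonal, each $\Pi_k$ selects the $r_k$ largest entries of the time-averaged gradient, and $\Lambda$ selects the best row of $\alpha$. This is enough to approximate any symmetric norm. The spectral norm needs a separate argument because its gradients do not commute.

*Remark 4.2.* Theorem 4.1 concerns the limit of continuous-time training from the initialization (2). We do not prove convergence rates or stability under discretization. Nor do we claim that the target norm is the representation cost of these networks.

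## 5 Conclusion

For every $\ell_p$ norm other than $\ell_1$ and $\ell_2$, and for the spectral norm, reproducing the margin of steepest descent takes exponential size with two layers and polynomial size with three. Both kinds of network express only linear predictors, so the benefit of depth lies entirely in the solution that training selects. It remains open whether polynomial size and bounded depth can also give these norms as representation costs.

## A Lower Bounds for Two Layers

### A.1 From Training to a Matrix Representation

Fix a network of depth two with ratio $D$. Write $\langle x,P(\theta)\rangle=\theta^\top A(x)\theta$ with $A(x)$ symmetric and linear in $x$. The flow is
$$\dot\theta=2\sum_ie^{-\theta^\top A(x_i)\theta}A(x_i)\theta .$$
It stays in the smallest subspace that contains $\theta_0$ and is invariant under every $A(x)$. Restricting to that subspace, we may assume it is all of $\mathbb R^n$.

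**Lemma A.1.** *Let $0<c<\lambda_{\max}(A(x))$ and $f(\theta)=\theta^\top A(x)\theta/|\theta|^2$. For every small enough $\eta>0$, there is a dataset of positive multiples of points of $B=\{z:\|z-x\|_\star\le\eta\}$ on which $f(\theta_t)>c$ for all large $t$.*

*Proof.* Increasing $c$ slightly, assume it is not an eigenvalue of $A(x)$. On the dataset $\{x\}$, the flow is a time change of $e^{\tau A(x)}\theta_0$, and it reaches a positive margin because the ratio is finite. So $\theta_1=e^{T_1A(x)}\theta_0$ has $f(\theta_1)>0$ for some $T_1>0$. The vector $A(x)\theta$ is nonzero along this arc. Choose a non-eigenvalue $c_0\in(0,f(\theta_1))$ so small that the arc lies in
$$U=\{\theta:|A(x)\theta|>c_0|\theta|\}\supseteq\{f>c_0\}.$$

Call a path *admissible* if $\theta'=A(z(\tau))\theta$ for a measurable control $z(\tau)\in B$. Two facts hold for small $\eta$.

(a) Admissible paths cannot leave $\{f>c_0\}$ or $\{f>c\}$. Indeed, where $|\theta|=1$ and $f=b$, we have $f'=2|(A(x)-bI)\theta|^2+O(\eta)$. This is positive for all $b$ near $c_0$ or $c$.

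(b) For $\theta\in U$ and $z,\tilde z\in B$,
$$\tfrac34|A(x)\theta|^2\le\langle A(z)\theta,A(\tilde z)\theta\rangle\le\tfrac54|A(x)\theta|^2 .$$

*A reference path.* Consider the span of the points reachable from $\theta_1$ with piecewise constant controls. It is invariant under $e^{\tau A(z)}$ for $z\in B$ and $\tau\ge0$, hence under $A(z)$. Since $B$ spans $\mathbb R^d$, it is invariant under every $A(\cdot)$. It therefore contains $\theta_0$ and equals $\mathbb R^n$.

So some reachable point has a nonzero component in the top eigenspace of $A(x)$. Applying the control $x$ for long enough then gives $f>c$. We obtain a path $\theta^{\rm ref}$ from $\theta_0$ to $\{f>c\}$ that uses a control $z_j$ on $(T_{j-1},T_j)$, where $0=T_0<\dots<T_k$. By (a), it lies in $U$.

*A dataset that follows it.* Define
$$\sigma_j(\theta)=b_j-2^{-j}\theta^\top A(z_j)\theta,\qquad\Delta_j=\sigma_{j+1}-\sigma_j,$$
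choosing $b_j\ge0$ so that $\Delta_j(\theta^{\rm ref}(T_j))=0$ for $j<k$. By (b) and $\frac34>\frac12\cdot\frac54$, each $\Delta_j$ increases strictly along every admissible path in $U$.

Let the dataset contain $\lceil e^{Mb_j}\rceil$ copies of $M2^{-j}z_j$ for each $j$. Its flow is a time change of an admissible path with control $\sum_j\pi_jz_j$. The convex weights $\pi_j$ are proportional to $e^{M\sigma_j(\theta)}$, up to factors bounded independently of $M$. The time change covers all $\tau\ge0$, because its speed is bounded below on bounded sets of parameters.

As $M\to\infty$, the Arzelà–Ascoli theorem gives a subsequence of these paths converging uniformly on $[0,T_k]$. The limit is admissible because $B$ is convex and compact. It uses the control $z_j$ wherever $\sigma_j$ is the unique largest score.

We claim that the limit is $\theta^{\rm ref}$. Suppose the two agree up to a time $\tau\in[T_{j-1},T_j)$. At that time $\Delta_l\ge0$ for $l<j$ and $\Delta_l<0$ for $l\ge j$. Just afterwards, all these inequalities are strict along the limit, by monotonicity and continuity. Thus $\sigma_j$ is the unique largest score, and the paths continue to agree. This proves the claim. For some large $M$ the flow therefore enters $\{f>c\}$, and by (a) it stays there. ∎

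*Proof of Proposition 3.5.* Scaling $P$ is equivalent to scaling the data, so it preserves the ratio. We may thus assume $\max_{\|g\|_\star=1}\|A(g)\|_{\rm op}=1$, which gives the upper bound in (1). Choose $g_1$ with $\|g_1\|_\star=1$ and $\lambda_{\max}(A(g_1))=1$.

If the lower bound fails, some $g$ has $\|A(g)\|_{\rm op}\le\frac14$ and $\|g\|_\star>3D$. Put $x=g_1+g$. Then $\|x\|_\star>2D$ and $\lambda_{\max}(A(x))\ge\frac34$. Apply Lemma A.1 with $c=\frac12$. For large $t$, the vector $\omega=P(\theta_t/|\theta_t|)$ satisfies $\langle x,\omega\rangle>\frac12$, so
$$\|\omega\|\ge\langle g_1,\omega\rangle\ge\langle x,\omega\rangle-\tfrac14\ge\tfrac12\langle x,\omega\rangle .$$
Let $a$ be the smallest multiple used in the dataset. The normalized margin of $\omega$ is at most $a(2+\eta)$, whereas $\gamma\ge a(\|x\|_\star-\eta)$. For small $\eta$ this contradicts ratio $D$. ∎

### A.2 The Moment Inequality

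*Proof of Lemma 3.6.* By continuity, assume $0<\delta<1$. Functions of one coordinate $\xi_i$ have the orthonormal basis
$$\chi_0=1,\qquad\chi_1=\xi_i/\sqrt\delta,\qquad\chi_2=(\xi_i^2-\delta)/\sqrt{\delta(1-\delta)}.$$
In this basis, multiplication by $\xi_i$ equals $\sqrt\delta\,B_i+\sqrt{1-\delta}\,C_i$. Here $B_i$ swaps $\chi_0,\chi_1$ and annihilates $\chi_2$, while $C_i$ swaps $\chi_1,\chi_2$ and annihilates $\chi_0$.

On $\mathbb R^n$-valued functions of $\xi$, with the $L^2$ norm, multiplication by $A(\xi)$ is therefore $\sqrt\delta\,\mathbf B+\sqrt{1-\delta}\,\mathbf C$, where
$$\mathbf B=\sum_iA(e_i)\otimes B_i,\qquad\mathbf C=\sum_iA(e_i)\otimes C_i .$$
The $B_i$ are commuting symmetric operators with eigenvalues $0,\pm1$. Diagonalizing them together shows that $\|\mathbf B\|_{\rm op}\le\psi(d)$.

For $I\subseteq\{1,\dots,d\}$, let $\mathcal H_I$ be spanned by the product functions whose factor differs from $\chi_0$ exactly on $I$. These spaces are mutually orthogonal and invariant under $\mathbf C$. On $\mathcal H_I$ only the $C_i$ with $i\in I$ are nonzero, so $\mathbf C$ has norm at most $\psi(|I|)$ there. The operator $\mathbf B$ changes $|I|$ by at most one.

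Starting from a constant unit vector $e$, the first $s$ multiplications stay in $\bigoplus_{|I|\le s}\mathcal H_I$. Hence
$$\mathbb E|A(\xi)^se|^2\le\big(\sqrt\delta\,\psi(d)+\psi(s)\big)^{2s}.$$
Sum over an orthonormal basis of $\mathbb R^n$. ∎

*Proof of Theorem 3.3.* We use only (1), which gives $\psi\le\phi$. Let $F(\delta)=\mathbb E\operatorname{tr}A(\xi)^{2s}$.

For $\delta=k/d$, the binomial variable $|\xi|_0$ has median $k$. By (1) and Lemma 3.6,
$$\tfrac12\Big(\frac{\phi(k)}{12D}\Big)^{2s}\le F(k/d)\le n\big(\phi(s)+\sqrt{k/d}\,\phi(d)\big)^{2s}.$$
Since $2n\le e^s$, this proves the second bound.

For the first bound, note that $F$ is a polynomial in $\delta$ of degree at most $s$. Indeed, a monomial of degree $2s$ in $\xi$ with nonzero mean involves at most $s$ variables. By averaging over permutations, $\phi(k)/k$ is nonincreasing, so $\phi(k)\le\phi(s)\max\{1,k/s\}\le\phi(s)e^{k/s}$. For $\delta\le s/d$ this gives
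$$0\le F(\delta)\le n\,\phi(s)^{2s}\,\mathbb Ee^{2|\xi|_0}\le e^{8s}\phi(s)^{2s}.$$
By the extremal property of Chebyshev polynomials, a polynomial of degree at most $s$ that is bounded by $M$ on $[0,\delta_0]$ is at most $M(4/\delta_0)^s$ at $1$. Therefore
$$\Big(\frac{\phi(d)}{12D}\Big)^{2s}\le F(1)\le(4d/s)^s\,e^{8s}\,\phi(s)^{2s}.\qquad∎$$

*Proof of Corollary 3.4.* The first two claims are trivial if $s>d$. For $\ell_p$ we have $\phi(k)=k^{1/q}$ with $1/p+1/q=1$. If $q\le2$, use the first bound of Theorem 3.3. If $q\ge2$, use the second with $k=\lceil s^{2/q}d^{1-2/q}\rceil$. The denominator is then at most $3s^{1/q}$, and $(k/s)^{1/q}\ge(d/s)^{\beta(p)}$.

The dual of the $k$-support norm is the Euclidean norm of the $k$ largest entries in absolute value. So $\phi(j)=\sqrt{\min\{j,k\}}$, and we use the second bound at $k$.

For the spectral norm we may assume $s\le r$. Restrict (1) to diagonal matrices, where the dual norm is $\ell_1$ on $\mathbb R^r$, and use the first bound. ∎

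## B Convergence of Gradient Flow

Fix a separable dataset and a network of depth $L\ge2$ with $\theta_0\ne0$. Constants below may depend on both. Put
$$\rho=|\theta|,\quad\bar\theta=\theta/\rho,\quad\omega=P(\bar\theta),\quad g=\sum_i\frac{e^{-\langle w,x_i\rangle}}{\mathcal L}\,x_i,\quad\mu=\langle g,\omega\rangle .$$
Primes denote derivatives in the time $\tau=\int\rho^{L-2}\mathcal L\,dt$. By homogeneity,
$$\theta'=\rho\,\mathrm dP(\bar\theta)^\top g,\qquad(\log\rho)'=L\mu,\qquad-(\log\mathcal L)'\ge\rho^L|\bar\theta'|^2.\tag{3}$$
We have $\tau\to\infty$ as $t\to\infty$. Otherwise, since $\mu$ is bounded, $\rho$ would be bounded above and away from zero, and $\rho^{L-2}\mathcal L$ would be bounded away from zero.

We use the following published result. For a homogeneous polynomial network, if $\mathcal L<1$ at some time, then $\rho\to\infty$ (Lyu and Li, 2020) and the curve $\bar\theta$ has finite length (Ji and Telgarsky, 2020, Theorem 3.1).

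**Lemma B.1.** *One of the following holds.*

- *(Stalling.) $\int_0^\tau\mu\le C\log(2+\tau)$ for all $\tau$, and $\int_0^\infty\rho^L|\bar\theta'|^2<\infty$.*
- *(Convergence.) $\bar\theta$ has finite length, $\omega\to\omega_\infty$, and $\mu\to\mu_\infty=\min_i\langle\omega_\infty,x_i\rangle$.*

*Proof.* The quantity $\rho^L\mu+\log\mathcal L$ is the entropy of the weights defining $g$, so it is at most $\log m$. If $\mathcal L\ge1$ always, then $(\rho^L)'=L^2\rho^L\mu\le L^2\log m$, and (3) gives stalling. Otherwise the cited result applies. Since $-\log\mathcal L\le\min_i\langle w,x_i\rangle$,
$$0\le\mu-\min_i\langle\omega,x_i\rangle\le\rho^{-L}\log m\to0.\qquad∎$$

Every $z$ in the convex hull of the data satisfies
$$\|z\|_\star\ge\gamma,\tag{4}$$
as one sees by pairing $z$ with a maximum-margin vector. This is the duality step in the analyses of steepest descent by Gunasekar et al. (2018a) and Tsilivis et al. (2024).

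In the convergent case, fix times tending to infinity along which $\frac1\tau\int_0^\tau g\to\bar g$. *Averaging* will always mean taking time averages along this sequence. A factor that converges can be replaced by its limit in such an average. By (4), the network has ratio $D$ provided that, on every separable dataset,
$$\text{the flow does not stall},\qquad\|\omega_\infty\|\le M,\qquad\mu_\infty\ge\frac MD\|\bar g\|_\star\tag{5}$$
for some $M>0$.

*Proof of Proposition 3.7.* Let $\{a_j\}$ be a finite spanning set closed under negation, and let $\kappa\ge0$. With $\otimes$ denoting the Kronecker product, take $\theta_0=\mathbf 1\otimes e_1$ and
$$A(x)=\operatorname{diag}(\langle a_j,x\rangle)\otimes I+\kappa\,I\otimes E(x),\qquad E(x)=\begin{pmatrix}0&x^\top\\x&0\end{pmatrix}.$$
Then
$$\langle x,\omega\rangle\le\lambda_{\max}(A(x))=h(x):=\max_j\langle a_j,x\rangle+\kappa|x|.$$
The flow $\theta'=2A(g)\theta$ has the form $\theta=z\otimes\zeta$, with $z_j=\exp(2\int_0^\tau\langle a_j,g\rangle)$ and $\zeta'=2\kappa E(g)\zeta$. The quantity $\zeta_1^2-\sum_{i>1}\zeta_i^2$ stays equal to $1$, so $|\zeta|\ge1$. By (3),
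$$\int_0^\tau\mu\ \ge\ \max_j\Big\langle a_j,\int_0^\tau g\Big\rangle+\tfrac12\log|\zeta|-C .$$
By (4) the right side grows linearly, which rules out stalling. Hence $\zeta/|\zeta|$ has finite length and converges to a vector $\zeta_\infty$ with nonzero first coordinate.

Averaging the equation for $\zeta/|\zeta|$ gives $\kappa E(\bar g)\zeta_\infty=b\,\zeta_\infty$, where $b=\lim\frac1{2\tau}\log|\zeta|\ge0$. The first row of $E(\bar g)^2$ is $(|\bar g|^2,0,\dots,0)$, so $b=\kappa|\bar g|$. Thus $\mu_\infty\ge h(\bar g)$, and (5) holds whenever $\frac MD\|\cdot\|_\star\le h\le M\|\cdot\|_\star$.

For $\ell_p$ with dual exponent $q$, take $\{a_j\}=\{\pm e_i\}$ and $\kappa=\min\{1,d^{1/q-1/2}\}$. Then $d^{-\beta(p)}\|x\|_q\le h(x)\le2\|x\|_q$. For $q\ge2$ the lower bound follows from $\|x\|_q\le\|x\|_\infty^{1-2/q}|x|^{2/q}$. For a general norm, take $\kappa=0$ and a symmetric $\epsilon/2$-net of the unit ball. ∎

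## C Three-Layer Networks

### C.1 Exact Dynamics

At a reflection $X\in E_i$, define the orthogonal projections
$$\mathsf R_iZ=\langle X,Z\rangle X,\qquad\mathsf T_iZ=\tfrac12(Z-XZX),\qquad\mathsf N_i=\mathrm{Id}-\mathsf R_i-\mathsf T_i .$$
The range of $\mathsf T_i$ is the tangent space to the manifold of reflections.

The operator $\Gamma_i(X\otimes X)$ vanishes at a reflection. Its derivative in the direction $Z$, applied to $X$, is
$$\Big(\langle X,Z\rangle I-\tfrac12(XZ+ZX)\Big)\circ X=\langle X,Z\rangle X-\tfrac12(Z+XZX)=-\mathsf N_iZ .$$

Now let $u,v$ be reflections, so that $\Phi(u\otimes v)=u\otimes v$. Perturb $\theta=u\otimes v$ in a direction $Z:E_2\to E_1$. The derivative of $\theta\theta^*$ is $Zv\otimes u+u\otimes Zv$, which is the derivative of $X\otimes X$ at $u$ in the direction $Zv$. The same holds for $\theta^*\theta$ at $v$ in the direction $Z^*u$. The three terms of $\Phi$ therefore have derivatives
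$$Z\mathsf R_2+\mathsf R_1Z\mathsf R_2+\mathsf R_1Z,\qquad-\mathsf N_1Z\mathsf R_2,\qquad-\mathsf R_1Z\mathsf N_2 .$$
Their sum is
$$\mathrm d\Phi(u\otimes v)[Z]=\mathsf T_1Z\mathsf R_2+\mathsf R_1Z\mathsf T_2+3\,\mathsf R_1Z\mathsf R_2 .$$
This map is self-adjoint, and its range is tangent to the manifold (2). The flow thus stays on that manifold, and (3) becomes
$$u'=\mathsf T_1H(g)v,\qquad v'=\mathsf T_2H(g)^*u,\qquad|\bar\theta'|^2=|u'|^2+|v'|^2 .$$

Write $\lambda_j=\Lambda_{jj}$, which are nonnegative and sum to one. Put
$$a_k=\sum_j\lambda_j\alpha_{jk},\qquad b_j=\sum_k\alpha_{jk}\operatorname{tr}\big(G_k(g)\Pi_k\big).$$
Since each $G_k$ is traceless,
$$\langle x,\omega\rangle=\sum_ka_k\operatorname{tr}\big(G_k(x)\Pi_k\big),\qquad\mu=\sum_j\lambda_jb_j.\tag{6}$$
For $X=2\Pi-I$ we have $\frac12(G-XGX)=G\Pi+\Pi G-2\Pi G\Pi$. With $G_k=G_k(g)$ and $c_k=a_k/(4\nu_k)$, the equations for $u$ and $v$ give
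$$\lambda_j'=\tfrac{J+1}2\,\lambda_j(b_j-\mu),\qquad\Pi_k'=c_k\big(G_k\Pi_k+\Pi_kG_k-2\Pi_kG_k\Pi_k\big).\tag{7}$$

Let the columns of $V_k(0)$ be a basis for the range of $\Pi_k(0)$, and let $V_k'=c_kG_kV_k$. Differentiation shows that $V_k(V_k^\top V_k)^{-1}V_k^\top$ solves (7), so it equals $\Pi_k$. Moreover,
$$\big(\log\det V_k^\top V_k\big)'=2c_k\operatorname{tr}(G_k\Pi_k).\tag{8}$$

### C.2 Symmetric Norms

Let $x^\downarrow$ list the absolute values of the entries of $x$ in decreasing order.

**Lemma C.1.** *For every symmetric norm there are positive weights $\alpha_{jk}$, with $j\le J=(d/\epsilon)^{O(1/\epsilon)}$ and $k\le d$, such that*
$$\frac{\|x\|_\star}{1+\epsilon}\le\max_j\sum_k\alpha_{jk}\langle\mathbf 1_k,x^\downarrow\rangle\le\|x\|_\star .$$

*Proof.* Normalize $\|e_1\|=1$ and let $\eta=\epsilon/8$. The dual norm is the maximum of $\langle y,x^\downarrow\rangle$ over nonnegative, nonincreasing $y$ with $\|y\|=1$. Such a $y$ has $y_1\in[1/d,1]$. Decrease it in three steps.

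1. Delete the entries below $\eta y_1/d$.
2. Round the other entries down to powers of $1+\eta$.
3. Write the result as $\sum_k\alpha_k\mathbf 1_k$ with $\alpha_k\ge0$, and round each $k$ down to a number of the form $\lceil(1+\eta)^i\rceil$.

These steps retain fractions at least $1-\eta$, $1/(1+\eta)$ and $1/(1+\eta)$ of $\langle y,x^\downarrow\rangle$. The last claim holds because $\langle\mathbf 1_k,x^\downarrow\rangle/k$ is nonincreasing in $k$.

The resulting vector is determined by its set of values and its set of breakpoints. Each is a subset of a fixed set of size $O(\eta^{-1}\log(d/\eta))$, which bounds $J$. Finally, replace every coefficient $\alpha$ by $(1-\eta)\alpha+\eta/d^2$. This makes the weights positive and preserves the upper bound, since $\|x\|_\infty\le\|x\|_\star$. The fraction retained is at least $1-4\eta\ge1/(1+\epsilon)$. ∎

*Proof of Theorem 4.1, parts 1 and 2.* In both parts $K=d$.

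- For part 1, take $J=1$, $\alpha_{1k}=1$, $G_k(x)=\operatorname{diag}(x_k,-x_k)$ and $r_k=1$.
- For part 2, take the weights of Lemma C.1, $G_k(x)=\operatorname{diag}(x,-x)$ and $r_k=k$.

The size $\dim E_1\cdot\dim E_2$ is as claimed. Let $h_k(x)$ be the sum of the $r_k$ largest diagonal entries of $G_k(x)$, and let $h=\max_j\sum_k\alpha_{jk}h_k$. Then $\|\cdot\|_\star/D\le h\le\|\cdot\|_\star$, with $D=1$ in part 1 and $D=1+\epsilon$ in part 2. Since $\operatorname{tr}(G_k(x)\Pi_k)\le h_k(x)$, equation (6) gives $\|\omega\|\le1$.

Initialize $\Lambda=\mathbf 1\mathbf 1^\top/J$. Take each $V_k(0)$ to be a Vandermonde matrix with distinct nodes, so that all its maximal minors are nonzero.

Since $G_k$ is diagonal, the minor of $V_k$ on a set $I$ of $r_k$ rows has logarithmic derivative $c_k\sum_{i\in I}(G_k)_{ii}$. By the Cauchy–Binet formula, its square is at most $\det V_k^\top V_k$. Comparing with (8) and maximizing over $I$ gives
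$$h_k\Big(\int_0^\tau a_kg\Big)\le\int_0^\tau a_k\operatorname{tr}\big(G_k(g)\Pi_k\big)+C.\tag{9}$$

Sum (9) over $k$. The right side becomes $\int_0^\tau\mu+C$. In part 1, the left side is $\|\int_0^\tau g\|_\star$. In part 2, every $h_k$ is a norm and every $a_k$ is bounded away from zero. In both cases (4) shows that the left side grows linearly, so the flow does not stall.

Hence $\Lambda$ and all $\Pi_k$ converge, and each $a_k$ has a positive limit. Averaging (9) gives
$$h_k(\bar g)\le\operatorname{tr}\big(G_k(\bar g)\,\Pi_k(\infty)\big).$$
Since $\lambda_j\le1$ and $\lambda_j(0)>0$, the first equation in (7) gives $\int_0^\tau(b_j-\mu)\le C$. Averaging this too, we obtain
$$\mu_\infty\ge\max_j\sum_k\alpha_{jk}\operatorname{tr}\big(G_k(\bar g)\Pi_k(\infty)\big)\ge h(\bar g)\ge\|\bar g\|_\star/D .$$
This is (5) with $M=1$. ∎

### C.3 The Spectral Norm

*Proof of Theorem 4.1, part 3.* Inputs are now $r\times r$ matrices, and $\|\cdot\|_\star$ is the nuclear norm. Take $J=1$, $K=r$, $r_k=k$ and
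$$G_k(x)=G(x)=\begin{pmatrix}0&x^\top\\x&0\end{pmatrix},\qquad\alpha_{1r}=1,\qquad\alpha_{1k}=\epsilon/r\quad(k<r).$$
The size is $2r^2(2r+1)\le6r^3$. The positive eigenvalues of $G(x)$ sum to $\|x\|_\star$, so (6) gives $\|\omega\|\le1+\epsilon$.

All the speeds $c_k$ equal one constant $c$, because $\nu_k$ is proportional to $\alpha_{1k}$. Let $V'=c\,G(g)V$ with $V(0)=\binom{I_r}{0}$, and let $V_k$ consist of the first $k$ columns of $V$. This specifies the initialization.

*A conservation law.* Denote the top and bottom halves of a $2r\times r$ matrix by the subscripts $+$ and $-$. Differentiation shows that $V_+^\top V_+-V_-^\top V_-=I$ at all times.

Write $V=QU$, where $Q$ has orthonormal columns $q_k$ and $U$ is upper triangular with positive diagonal. Then $U^\top U\succeq I$, so $\|U^{-1}\|_{\rm op}\le1$ and $U_{kk}\ge1$. Also $Q_+^\top Q_+\succeq Q_-^\top Q_-$, so $Q_+^\top Q_+\succeq I/2$.

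Put $\delta_k=q_k^\top G(g)q_k$. Since $\Pi_k=\sum_{l\le k}q_lq_l^\top$, equations (8) and (6) give
$$c\int_0^\tau\delta_k=\log U_{kk}\ge0,\qquad\mu=\sum_k\kappa_k\delta_k,\quad\text{where }\kappa_k=\sum_{l\ge k}\alpha_{1l}\ge1.\tag{10}$$
With $\Pi_0=0$, equation (7) gives $c\,(G(g)q_k-\delta_kq_k)=(\Pi_k'+\Pi_{k-1}')q_k$. Also $|q_k'|=O(|\bar\theta'|)$, because $q_kq_k^\top=\Pi_k-\Pi_{k-1}$. Thus
$$G(g)\,Q=Q\operatorname{diag}(\delta)+O(|\bar\theta'|),\qquad|Q'|=O(|\bar\theta'|).\tag{11}$$

*The flow does not stall.* Suppose it does. By (10), $0\le\int_0^\tau\delta_k\le C\log(2+\tau)$ for each $k$, and $\rho\ge\rho(0)$. Lemma B.1 and the Cauchy–Schwarz inequality then give $\int_0^\tau|\bar\theta'|=O(\sqrt\tau)$.

The bottom half of (11) gives
$$g=\sum_k\delta_kZ_k+O(|\bar\theta'|),\qquad Z_k=Q_-e_ke_k^\top Q_+^{-1}.$$
The $Z_k$ are bounded and $|Z_k'|=O(|\bar\theta'|)$. Integration by parts yields $\int_0^\tau g=O(\sqrt\tau\log\tau)$, contradicting (4).

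*The limit.* The curve $\bar\theta$ therefore has finite length, and by (11) $Q$ converges to some $\bar Q$ with $\bar Q_+$ invertible. By (10), the averages of the $\delta_k$ have limits $\bar\delta_k\ge0$. Averaging (11) gives
$$\bar g\,\bar Q_+=\bar Q_-\operatorname{diag}(\bar\delta),\qquad\bar g^\top\bar Q_-=\bar Q_+\operatorname{diag}(\bar\delta).$$
So $\bar g^\top\bar g=\bar Q_+\operatorname{diag}(\bar\delta)^2\bar Q_+^{-1}$, and the $\bar\delta_k$ are the singular values of $\bar g$. By (10),
$$\mu_\infty=\sum_k\kappa_k\bar\delta_k\ge\|\bar g\|_\star .$$
This is (5) with $M=D=1+\epsilon$. ∎
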